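\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{remark}{\bfseries Remark}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE Running-Sum Consensus under Packet Drops with Limited Independence:\\ \Large A Logarithmic Threshold for Fast Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The running-sum algorithm of Dom\'inguez-Garc\'ia, Hadjicostis and Vaidya computes averages over a strongly connected directed graph with $n$ nodes whose links drop packets independently. This paper determines, up to a constant factor, how much of that independence its speed requires. We suppose only that any $r$ drop events are independent. Delivery probabilities are constant in time and bounded away from zero, and those of links between distinct nodes are bounded away from one. Pairwise independence already drives the error to zero almost surely. However, on directed rings of even length, where independent drops halve the expected error in $O(n^2)$ steps, we construct $r$-wise independent drops under which this takes $\exp(\Omega(n))$ steps for each fixed $r$, and $\exp(n^{\Omega(1)})$ steps for $r$ up to a constant multiple of $\log n$. The logarithm is optimal. Once $r$ exceeds a larger multiple of $\log n$, the error after $k$ steps on every strongly connected graph is almost surely $O(2^{-k/(13\tau)})$, where $\tau$ is the worst-case halving time under independent drops. The required order of independence does not grow with $\tau$.
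\end{abstract}

\section{Introduction}
Averaging over directed networks is a basic task in distributed estimation, control and optimization. A standard method runs two linear iterations and takes their ratio \cite{KDG,BBTTV}. In \cite{DHV}, Dom\'inguez-Garc\'ia, Hadjicostis and Vaidya made this method tolerate unacknowledged packet drops by letting the nodes broadcast running sums (see also \cite{VHD,HVD}). Their proof of almost sure convergence rests on recursions for first and second moments, which they derive by assuming that all drops, over all links and time steps, are mutually independent.

Mutual independence is hard to validate, since measurements of a network mostly reveal the joint statistics of a few packets at a time. In this paper, we ask how far the assumption can be weakened. We call the drops \emph{$r$-wise independent} if any $r$ of them are mutually independent. The second moments after $k$ steps are expectations of polynomials of degree up to $2k$ in the drop indicators. A direct use of the recursions in \cite{DHV} therefore calls for $r$ at least as large as the convergence time, which on directed graphs can be exponential in the number $n$ of nodes.

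We show that the right order is $\log n$, provided that delivery probabilities are bounded away from zero and, except on self-loops, from one. For the lower bound, we construct drops on the directed ring that agree with the model of \cite{DHV} in all statistics of order up to a constant times $\log n$, but raise the convergence time of the algorithm from $O(n^2)$ to $\exp(n^{\Omega(1)})$. In one version the links are mutually independent. In another, the complete histories of any $r$ links have exactly the law assumed in \cite{DHV}, and so does the whole network at any $r$ time steps. We then prove that no graph needs more than $O(\log n)$-wise independence to retain, up to a constant factor, the decay rate guaranteed by its halving time under independent drops.

Earlier work on rates uses other descriptions of the randomness. For independent updates, \cite{ICH,G} bound the rate by the spectral radius of a second moment matrix, and \cite{GK} extends this bound to hidden Markov updates. The work in \cite{GG} expresses the almost sure rate for stationary ergodic updates through Lyapunov exponents, and \cite{GS} extends it to running sums. These rates are defined through the full law of the process, and the results do not say which of its statistics control them. The work in \cite{Su,SOP} treats variants of the algorithm under arbitrary losses with bounded bursts, and obtains bounds on the convergence time that are exponential in $n$. For a different averaging scheme, \cite{PB} finds that correlations between rare link failures have a negligible effect in large networks. We are not aware of earlier lower or upper bounds for the running-sum algorithm under $r$-wise independence.

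Several of our tools come from other areas. Random walks with $r$-wise independent increments are studied in \cite{BKR}. In \cite{BGP}, parity constraints on disjoint groups of bits create small biases that add up. Our construction uses this device and arranges the biases in a traveling wave; that time variation can slow a random walk exponentially is known from \cite{AKL}. Polynomial majorants are the usual way to obtain bounds under limited independence \cite{Bazzi,BGP}. Expansions of matrix products by degree appear in the analysis of branching programs \cite{RSV,FK}. Our remainder formula is of the type used in \cite{FK}, and our telescoping argument is in the spirit of \cite{BRRY}. The main new estimate is that, for the running-sum algorithm, the terms of this expansion decay geometrically in the degree at a rate that does not depend on the graph. We also adapt the polygon argument of Dmitriev and Dynkin \cite{DD}.

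Section~\ref{prelim} sets up the model and recalls the algorithm. Section~\ref{limited} summarizes the results and constructs the example, which is analyzed in Section~\ref{first}. Section~\ref{second} develops the expansion by degree, and Section~\ref{conv} uses it to prove the upper bound. Section~\ref{concl} concludes.

\section{Preliminaries}\label{prelim}
This section describes the network and the algorithm, and defines the quantities by which we measure convergence.

\subsection{Network Communication Model}
Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a strongly connected directed graph with $n\ge2$ nodes, a self-loop at each node, and $m\le n^2$ links including the self-loops. The out-degree $\mathcal{D}_j^+$ of node $j$ counts its self-loop, so $2\le\mathcal{D}_j^+\le n$. The indicator $x_k(e)$ equals $1$ if link $e$ delivers its packet at step $k\ge0$, and $0$ otherwise. We write $q_e=\Pr\{x_k(e)=1\}$ and assume that, for some $p\in(0,1/2]$,
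\begin{align}
q_e\ge p\ \text{ for all } e,\qquad q_e\le1-p\ \text{ if $e$ is not a self-loop}.\label{assume}
\end{align}
This covers both reliable and unreliable self-loops, the two cases considered in \cite{DHV}.

The drops are \emph{$r$-wise independent} if any $r$ of the variables $x_k(e)$ are mutually independent. We write $\Ex$ for expectation under the actual law, and $\Ex_0$ for expectation under the fully independent law with the same $q_e$. Under $r$-wise independence, $\Ex Z=\Ex_0Z$ for each polynomial $Z$ of degree at most $r$ in the indicators.

We denote by $\one_e$ the unit vector of link $e$, by $\circ$ the entrywise product, and by $\|\cdot\|_F$ the Frobenius norm. Other matrix norms are operator norms. Logarithms are to base $2$.

\subsection{Running-Sum Algorithm}
Node $j$ holds a value $v_j$, and the goal is to compute $\overline v=\frac1n\sum_jv_j$. Starting from $y_i[0]=v_i$, node $i$ broadcasts at step $k$ the sum $\mu_i[k]=\sum_{t\le k}y_i[t]/\mathcal{D}_i^+$. For each link $e$ leaving $i$, the receiver stores the last value $\nu_e[k]$ delivered up to step $k$, with $\nu_e[-1]=0$. Node $j$ sets
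\[
y_j[k+1]=\sum_{e\text{ entering }j}\big(\nu_e[k]-\nu_e[k-1]\big).
\]
A second copy of the iteration, carried in the same packets, starts from $z_j[0]=1$. The estimate of node $j$ is $y_j[k]/z_j[k]$ when $z_j[k]>0$.

Let $a_k(e)=\mu_i[k]-\nu_e[k-1]$ be the mass waiting on link $e$, and let $b_k(e)$ be its analogue for $z$. For a link $f$ leaving $j$, we have
\begin{align}
y_j[k+1]=\sum_{e\text{ entering }j}x_k(e)a_k(e),\qquad
a_{k+1}(f)=(1-x_k(f))a_k(f)+\frac{y_j[k+1]}{\mathcal{D}_j^+}.\label{update}
\end{align}
Define $Q_{fe}=1/\mathcal{D}_j^+$ if $e$ enters and $f$ leaves the same node $j$, and $Q_{fe}=0$ otherwise. Then $Q$ is column stochastic with entries at most $1/2$, and
\[
a_{k+1}=A_ka_k,\qquad b_{k+1}=A_kb_k,\qquad A_k=I-L\diag(x_k),\qquad L=I-Q.
\]
Each $A_k$ is column stochastic. We put $\Phi_{k,t}=A_{k-1}\cdots A_t$, with $\Phi_{t,t}=I$, and $\Phi_k=\Phi_{k,0}$.

These products describe the motion of a \emph{token}. A token on link $e$ at step $k$ stays there if $x_k(e)=0$. Otherwise it moves to a uniformly drawn link leaving the node that $e$ enters, with draws independent of the drops. Given the drops, a token started on $e$ has law $\Phi_k\one_e$ at step $k$.

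\subsection{Error and Halving Time}
The error vector is $w_k=a_k-\overline v\,b_k=\Phi_kw_0$, which up to scaling is the vector analyzed in \cite{DHV}. Its entries sum to zero, $\|w_0\|_1=\sum_j|v_j-\overline v|$, and $\|w_k\|_1$ is nonincreasing. By \eqref{update},
\begin{align}
\sum_{j:\,z_j[k+1]>0}z_j[k+1]\,\Big|\frac{y_j[k+1]}{z_j[k+1]}-\overline v\Big|\le\|w_k\|_1.\label{ratio}
\end{align}
Thus $\|w_k\|_1$ controls all estimates taken when $z_j$ exceeds a fixed threshold, which is the readout analyzed in \cite{DHV}.

For a column stochastic matrix $A$, let $\delta(A)$ be the maximum of $\|Aw\|_1$ over zero-sum vectors with $\|w\|_1=1$. This coefficient of ergodicity is submultiplicative. Each such $w$ is a convex combination of the vectors $(\one_e-\one_f)/2$, so the maximum is attained at one of them. Our benchmark is the worst-case \emph{halving time} under independent drops,
\[
\tau=\min\big\{k\ge1:\ \Ex_0\|\Phi_k(\one_e-\one_f)\|_1\le1\text{ for all links }e,f\big\}.
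\]
It is finite by Theorem~\ref{pairwise} below and dominated convergence. By convexity and independence over time,
\begin{align}
\Ex_0\|\Phi_kw\|_1\le2^{-\lfloor k/\tau\rfloor}\|w\|_1\quad\text{for each fixed zero-sum }w.\label{halving}
\end{align}

\section{Packet Drops with Limited Independence}\label{limited}
We first observe that convergence alone needs very little independence. Some is necessary, since indicators that are constant in time can disconnect the graph forever.

\begin{theorem}\label{pairwise}
If \eqref{assume} holds and the drops are pairwise independent, then $\delta(\Phi_k)\to0$, and hence $w_k\to0$, almost surely.
\end{theorem}
\begin{IEEEproof}
Fix $B\ge1$ and divide time into windows, each made of $n$ pieces of $B$ steps. Call a window good if every link delivers at least once in every piece. By Chebyshev's inequality, a given link is silent throughout a given piece with probability at most $1/(pB)$. Each window is therefore good with probability at least $1-nm/(pB)$. By Fatou's lemma, infinitely many windows are good with at least this probability.

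During a good window, every token is delivered at least $n$ times. From any link it can thus follow a shortest path to a fixed node and then keep drawing the self-loop of that node. These draws have probability at least $n^{-nB}$, so the product over the window has coefficient at most $1-n^{-nB}$. Hence $\delta(\Phi_k)\to0$ with probability at least $1-nm/(pB)$, and we let $B\to\infty$.
\end{IEEEproof}

\textbf{\textit{Main Result:}} For fixed $p$, the order of independence needed to preserve the speed of the algorithm on all $n$-node networks is $\Theta(\log n)$, in the following sense. On directed rings, $\tau=O(n^2)$ (Remark~\ref{ringtau}). Yet for fixed $\epsilon\in(0,1)$, large even $n$, and
\begin{align}
1\le r\le(1-\epsilon)\frac{\log n}{\log(2/p)},\label{smallr}
\end{align}
there are $r$-wise independent drops and initial values for which $\Ex\|w_k\|_1=(1-o(1))\|w_0\|_1$ up to step $\exp(n^{\epsilon/2})$ (Theorem~\ref{lower}). Conversely, there is an absolute constant $c$ such that, on every strongly connected graph, $r\ge(c/p)\log(n/p)$ implies
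\[
\|w_k\|_1\le n\,2^{-k/(13\tau)}\|w_0\|_1
\]
with probability at least $1-1/n$ for each $k$, and almost surely for all large $k$ (Theorem~\ref{upper}).

\subsection{Example}\label{example}
Let $n$ be even and number the nodes modulo $n$. Node $i$ has a self-loop $o_i$ and a forward link $f_i$ to node $i+1$. Forward links deliver with probability $q\in(0,1)$ and self-loops with probability $q_0\in[q,1]$, so \eqref{assume} holds with $p=\min\{q,1-q\}$. The initial values are $v_j=1$ for $0\le j<n/2$ and $v_j=-1$ for $n/2\le j<n$. Thus $\overline v=0$ and $\|w_0\|_1=n$.

Fix $1\le r<n$ and $\iota\in\{0,1\}$, and put
\[
\ell=r+2,\qquad\beta=\frac q{q+q_0}\in(0,1/2],\qquad\rho=q(1-\beta)=q_0\beta.
\]
We shall see that $\rho$ is the mean speed of a token under independent drops. Block $t\ge0$ consists of steps $t\ell,\dots,t\ell+r+1$. For each block $t$ and node $i$, \emph{group} $(t,i)$ consists of the $r+1$ indicators
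\[
x_{t\ell+1+s}(f_{i+\iota s}),\qquad s=0,\dots,r.
\]
The groups are disjoint. We give group $(t,i)$ the sign $\sigma_{t,i}=1$ if $(i-\rho t\ell)\bmod(n/2)$ lies in $[0,n/4)$, and $\sigma_{t,i}=-1$ otherwise.

For $\chi\in\{0,1\}^{r+1}$, let $\psi(\chi)=1$ if $\chi$ differs from $(\iota,\dots,\iota,1)$ in an even number of positions, and $\psi(\chi)=-1$ otherwise. Group $(t,i)$ takes the value $\chi$ with probability
\begin{align}
\prod_{s=0}^rq^{\chi_s}(1-q)^{1-\chi_s}+\sigma_{t,i}\,p^{r+1}\psi(\chi).\label{law}
\end{align}
The groups and all remaining indicators are mutually independent.

The numbers in \eqref{law} are nonnegative, and summing over any one coordinate cancels the second term. So \eqref{law} is a probability law, and every family of indicators that contains no complete group has the fully independent law. In particular, the drops are $r$-wise independent. Each version has a further property.
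\begin{itemize}
\item If $\iota=0$, each group lies on one link, so the links are mutually independent.
\item If $\iota=1$, each group involves $r+1$ links and $r+1$ steps. The complete histories of any $r$ links have the fully independent law, and so do the indicators of all links at any $r$ steps.
\end{itemize}

For instance, take $q=1/2$, $r=2$ and $\iota=0$. In each block, a forward link tosses fair coins for three packets, and treats the fourth so that the number of drops among the last three has a prescribed parity. One parity makes mass move slightly faster and the other makes it move slightly slower. The signs place a slow region ahead of a fast one in each half of the ring, and the pattern travels with the mass. As we show next, this keeps the positive and negative mass apart.

\section{First Moment Analysis on the Ring}\label{first}
In this section, we prove the lower bound by following a single token under the law of Section~\ref{example}. Let $X_k$ be its link at step $k$, with node indices lifted to the integers so that laps are counted. Define
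\[
h(f_i)=i+\beta,\qquad h(o_i)=i-\beta,\qquad Y_t=h(X_{t\ell})-\rho t\ell,\qquad\kappa=(p/2)^\ell.
\]
Let $\mathcal F_t$ be generated by the initial link and by all drops and draws before block $t$.

\begin{lemma}\label{drift}
The increment $Y_{t+1}-Y_t$ lies in $[-\rho\ell,(1-\rho)\ell]$. Its conditional mean given $\mathcal F_t$ is at least $\kappa$ if $Y_t\bmod(n/2)\in[1,n/4-1]$, and at most $-\kappa$ if $Y_t\bmod(n/2)\in[n/4+1,n/2-1]$.
\end{lemma}
\begin{IEEEproof}
A delivery on a forward link increases $h$ by $1$ or $1-2\beta$, with mean $1-\beta$. A delivery on a self-loop increases it by $2\beta$ or $0$, with mean $\beta$. All increments of $h$ lie in $[0,1]$, which gives the first claim. Under independent drops, each has conditional mean $\rho$.

The indicators of step $t\ell$ belong to no group. Condition on $\mathcal F_t$ and on that step, and consider a possible history of the token during the remaining $r+1$ steps of the block. Its probability is the probability of its draws times the probability that $r+1$ specified indicators, one per step, take specified values. This is the same as under independent drops unless those indicators form a group.

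They form group $(t,i)$ exactly when $X_{t\ell+1}=f_i$, the first $r$ outcomes equal $\iota$, and, if $\iota=1$, the first $r$ draws select forward links. By \eqref{law}, the only change from the independent case is that probability $\sigma_{t,i}p^{r+1}2^{-\iota r}$ is transferred from this history followed by a drop to the same history followed by a delivery. That delivery increases $h$ by $1-\beta$ on average. Therefore
\[
\Ex[Y_{t+1}-Y_t\mid\mathcal F_t]=(1-\beta)p^{r+1}2^{-\iota r}\sum_i\sigma_{t,i}\Pr\{X_{t\ell+1}=f_i\mid\mathcal F_t\}.
\]
The probabilities on the right add up to $1-q/2$ or $q_0/2$, and hence to at least $p/2$. Each $i$ that contributes satisfies $|i-\rho t\ell-Y_t|\in\{\beta,1-\beta\}$, and both numbers are less than one. So all contributing signs are $1$ in the first case of the lemma and $-1$ in the second. Finally, $\frac12\cdot p^{r+1}2^{-r}\cdot\frac p2=\kappa$.
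\end{IEEEproof}

The drift is small, but a token must overcome it over a long distance to leave its half of the moving ring.

\begin{theorem}\label{lower}
Consider the ring, initial values and $r$-wise independent drops of Section~\ref{example}, with either value of $\iota$. If $2\le\Delta\le n/4-(r+2)$, then for all $k\ge1$,
\begin{align}
\frac{\Ex\|w_k\|_1}{\|w_0\|_1}\ge1-\frac{10\Delta}n-12k\exp\Big(-\frac{8\Delta\,(p/2)^{r+2}}{(r+2)^2}\Big).\label{lowerbound}
\end{align}
In particular, for fixed $p$ and even $n\to\infty$:
\begin{enumerate}
\item[i)] if $r$ is fixed, halving the expected error takes $\exp(\Omega(n))$ steps;
\item[ii)] if $r$ satisfies \eqref{smallr} for a fixed $\epsilon\in(0,1)$, then $\Ex\|w_k\|_1=(1-o(1))\|w_0\|_1$ uniformly for $k\le\exp(n^{\epsilon/2})$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Start the token on $f_j$ or $o_j$ with equal probability, where $\Delta\le j\le n/2-\Delta$. Let $S$ be the first $t$ with $Y_t\notin[1,n/2-1]$, and put $\lambda=8\kappa/\ell^2\le1/72$. Hoeffding's lemma states that a variable $U$ with values in an interval of length $\ell$ satisfies $\Ex\exp(-\lambda U)\le\exp(-\lambda\Ex U+\lambda^2\ell^2/8)$. If $t<S$ and $Y_t\le n/4-1$, Lemma~\ref{drift} therefore gives
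\[
\Ex[\exp(-\lambda Y_{t+1})\mid\mathcal F_t]\le\exp(-\lambda Y_t).
\]
If instead $Y_t>n/4-1$, then $Y_{t+1}\ge n/4-1-\ell\ge\Delta-1$. Since also $Y_0\ge\Delta-1$, induction yields
\[
\Ex\exp(-\lambda Y_{t\wedge S})\le(t+1)\exp(-\lambda(\Delta-1)).
\]
By Markov's inequality, $\Pr\{Y_{t\wedge S}<1\}\le(t+1)\exp(-\lambda(\Delta-2))$. The same argument applies to $n/2-Y_t$, so
\begin{align}
\Pr\{S\le t\}\le3(t+1)\exp(-\lambda\Delta).\label{escape}
\end{align}
A shift by $n/2$ gives the same bound for the other half of the ring. At most $4\Delta+2\le5\Delta$ starting nodes are covered by neither bound.

Put $g_t(e)=1$ if $(h(e)-\rho t\ell)\bmod n\in[0,n/2)$, and $g_t(e)=-1$ otherwise. Writing $X^j$ for the token started at node $j$, we have
\[
\Ex\|w_{t\ell}\|_1\ge\Ex\,g_t^Tw_{t\ell}=\sum_jv_j\,\Ex g_t(X^j_{t\ell})\ge n-10\Delta-6n(t+1)\exp(-\lambda\Delta).
\]
Here we used \eqref{escape} and the fact that $v_jg_t(X^j_{t\ell})=1$ for a covered token that has not left its interval. Taking $t=k$ and using $\|w_k\|_1\ge\|w_{k\ell}\|_1$ proves \eqref{lowerbound}.

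For i), take $\Delta=n/100$. For ii), take $\Delta=n^{1-\epsilon/3}$. Then $\kappa\ge(p^2/4)n^{\epsilon-1}$, and so $\lambda\Delta=\Omega(n^{2\epsilon/3}/\log^2n)$.
\end{IEEEproof}

\begin{remark}
The slowdown is visible in the estimates themselves. In the example, $w_k=a_k$ and $|a_k|\le b_k$ entrywise, so \eqref{update} gives $\sum_j(z_j[k]-|y_j[k]|)\le n-\|w_k\|_1$. In case ii), the nodes whose estimates are within $1/2$ of the average thus hold expected total weight $o(n)$. On the other hand, the comparison of histories in Lemma~\ref{drift} shows that a token is delivered at any given step with probability at least $q-p^{r+1}\ge p/2$. Hence $\Ex\sum_jz_j[k]\ge pn/2$.
\end{remark}

\section{Second Moment Analysis by Degree}\label{second}
We return to an arbitrary network satisfying \eqref{assume}. In this section, we show that second moments over a horizon of $T$ steps are controlled by polynomials of degree logarithmic in $mT$. Here $w_0$ is any fixed vector with $\|w_0\|_1\le1$, and $w_k=\Phi_kw_0$.

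Let $\xi_k(e)=x_k(e)-q_e$ and $C=\Ex_0A_k=I-L\diag(q_e)$, so that $A_k=C-L\diag(\xi_k)$. Define $w_k^{(0)}=C^kw_0$ and, for $d\ge1$,
\begin{align}
w_0^{(d)}=0,\qquad w_{k+1}^{(d)}=Cw_k^{(d)}-L\big(\xi_k\circ w_k^{(d-1)}\big).\label{degree}
\end{align}
The entries of $w_k^{(d)}$ are polynomials of degree at most $d$ in $x_0,\dots,x_{k-1}$. The next lemma is the key estimate. It uses the fact that each delivery splits mass among at least two links.

\begin{lemma}\label{decay}
Let $\theta=1-p/2$. For all $T\ge2$ and $d\ge0$,
\[
\sum_{k<T}\Ex_0\|w_k^{(d)}\|_2^2\le3T\theta^d.
\]
\end{lemma}
\begin{IEEEproof}
Put $\gamma=1-1/T$ and define the vectors
\[
\pi=\sum_{k\ge0}\gamma^kC^k|w_0|,\qquad\phi^{(d)}=\sum_{k\ge0}\gamma^k\,\Ex_0\big[w_k^{(d)}\circ w_k^{(d)}\big].
\]
Then $\|\pi\|_1\le T$ and $\gamma C\pi\le\pi$. Also $\phi^{(0)}\le\pi$, because $|C^kw_0|\le C^k|w_0|\le1$ entrywise. By \eqref{degree},
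\[
w_k^{(d)}=-\sum_{t<k}C^{k-1-t}L\big(\xi_t\circ w_t^{(d-1)}\big).
\]
Under $\Ex_0$, the variables $\xi_t(e)w_t^{(d-1)}(e)$ are orthogonal for distinct pairs $(t,e)$. It follows that
\[
\phi^{(d)}=\Gamma\phi^{(d-1)},\qquad\Gamma_{fe}=q_e(1-q_e)\sum_{t\ge0}\gamma^{t+1}(C^tL)_{fe}^2.
\]

We claim that $\Gamma\pi\le\theta\pi$. Fix a link $f$, let $g_t=(C^T)^t\one_f$, and set
\[
G_t=\sum_e\pi(e)g_t(e)^2,\qquad J_t=\sum_e\pi(e)q_e(1-q_e)(L^Tg_t)(e)^2.
\]
Then $(\Gamma\pi)(f)=\sum_t\gamma^{t+1}J_t$. Since $g_{t+1}(e)=(1-q_e)g_t(e)+q_e(Q^Tg_t)(e)$ and $L^Tg_t=g_t-Q^Tg_t$, expanding the squares gives
\begin{align}
G_{t+1}+J_t=\sum_e\pi(e)\big[(1-q_e)g_t(e)^2+q_e(Q^Tg_t)(e)^2\big].\label{energy}
\end{align}
By Jensen's inequality, the right side is at most $(C\pi)^T(g_t\circ g_t)$. Hence $\gamma(G_{t+1}+J_t)\le G_t$.

At $t=0$ there is a strict gain, because $(Q^Tg_0)(e)^2=Q_{fe}^2\le Q_{fe}/2$. Using $(C\pi)(f)=(1-q_f)\pi(f)+\sum_eQ_{fe}q_e\pi(e)$ in \eqref{energy}, we obtain
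\[
\gamma(G_1+J_0)\le\frac\gamma2\big[(1-q_f)\pi(f)+(C\pi)(f)\big]\le\theta\pi(f).
\]
We add to this the inequalities $\gamma^{t+1}(G_{t+1}+J_t)\le\gamma^tG_t$ for $t\ge1$. The terms $G_t$ telescope, which proves the claim.

As $\Gamma$ is nonnegative, $\phi^{(d)}\le\theta^d\pi$. The lemma follows by summing the entries and using $\gamma^k\ge1/3$ for $k<T$.
\end{IEEEproof}

Small terms of high degree under $\Ex_0$ do not by themselves give information about other laws. Column stochasticity supplies a bound on the remainder that holds for every drop pattern.

\begin{lemma}\label{majorant}
Let $T\ge2$ and $W=\sum_{k=0}^TB_kw_k$. Suppose that the entries of the matrices $B_k$ are polynomials of degree at most one in $x_0,\dots,x_{T-1}$, and that $\sum_k\|B_k\|_2\le1$ for every drop pattern. For each $d\ge0$, there is a polynomial $Z$ of degree at most $2d+2$ in these indicators such that $\|W\|_2^2\le Z$ for every drop pattern, and
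\[
\Ex_0Z\le4\,\Ex_0\|W\|_2^2+72mT^2\theta^d.
\]
\end{lemma}
\begin{IEEEproof}
Let $\hat w_k=\sum_{s=0}^dw_k^{(s)}$. Summing \eqref{degree} gives $\hat w_{k+1}=A_k\hat w_k+L(\xi_k\circ w_k^{(d)})$, and therefore
\[
w_k-\hat w_k=-\sum_{t<k}\Phi_{k,t+1}L\big(\xi_t\circ w_t^{(d)}\big).
\]
We have $\|\Phi_{k,t+1}\|_1=1$, $\|L\|_1\le2$ and $|\xi_t(e)|\le1$. By the Cauchy--Schwarz inequality, for $k\le T$,
\[
\|w_k-\hat w_k\|_2^2\le\|w_k-\hat w_k\|_1^2\le R:=4mT\sum_{t<T}\|w_t^{(d)}\|_2^2.
\]
The polynomial $R$ has degree at most $2d$, and $\Ex_0R\le12mT^2\theta^d$ by Lemma~\ref{decay}. With $\hat W=\sum_kB_k\hat w_k$, we have $\|W-\hat W\|_2^2\le R$. Thus $Z=2\|\hat W\|_2^2+2R$ satisfies $\|W\|_2^2\le Z\le4\|W\|_2^2+6R$.
\end{IEEEproof}

\section{Convergence Analysis under Logarithmic Independence}\label{conv}
Applied over a horizon of about $\tau\log n$ steps, Lemma~\ref{majorant} would need degree of order $\log(n\tau)$. To remove the dependence on $\tau$, we use the lemma only over horizons polynomial in $n$. Two further lemmas allow this. The first shows that the effect of one extra delivery fades at a rate independent of the graph.

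\begin{lemma}\label{shift}
Let $c_0=26/p^4$. For each link $e$ and $k\ge1$, we have $\Ex_0\|\Phi_kL\one_e\|_1\le c_0/\sqrt k$.
\end{lemma}
\begin{IEEEproof}
Let the drops be independent. Independently of them, draw a route $e_0=e,e_1,e_2,\dots$, where $e_{s+1}$ is drawn from column $e_s$ of $Q$. Two tokens follow this route, with indices $i_0=0$, $j_0=1$ and
\[
i_{t+1}=i_t+x_t(e_{i_t}),\qquad j_{t+1}=j_t+x_t(e_{j_t}).
\]
Then $i_t\le j_t$, and once the indices agree they agree forever. Given the drops, $e_{i_k}$ has law $\Phi_k\one_e$ and $e_{j_k}$ has law $\Phi_kQ\one_e$. Hence $\Ex_0\|\Phi_kL\one_e\|_1\le2\Pr\{i_k<j_k\}$.

Let $U_t=\sum_{s=i_t}^{j_t-1}1/q_{e_s}$, which is positive exactly when $i_t<j_t$. Its increment is
\[
U_{t+1}-U_t=\frac{x_t(e_{j_t})}{q_{e_{j_t}}}-\frac{x_t(e_{i_t})}{q_{e_{i_t}}}.
\]
So $U_t$ is a nonnegative martingale for the filtration $\mathcal H_t$ generated by $x_0,\dots,x_{t-1}$ and $e_0,\dots,e_{j_t}$. Both $U_0$ and the absolute increments are at most $1/p$.

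Suppose that $U_t>0$. With probability at least $p$, the leading token is delivered at step $t$ and makes a fresh draw among at least two links, exactly one of which is a self-loop. The next link of the trailing token does not depend on this draw. Thus, with probability at least $p/2$, the tokens are at step $t+1$ on distinct links that are not both self-loops. By \eqref{assume}, the next increment then has variance at least $p$. Consequently,
\[
\Ex_0[U_{t+2}^2-U_t^2\mid\mathcal H_t]\ge p^2/2\quad\text{on }\{U_t>0\}.
\]

Put $H=\sqrt k/p$, and let $S$ be the first even time at which $U_t=0$ or $U_t\ge H$. For even $t$ we have $U_{t\wedge S}\le3H$, so
\[
\frac{p^2}4\,\Ex_0[t\wedge S]\le\Ex_0U_{t\wedge S}^2\le3H\,\Ex_0U_{t\wedge S}\le\frac{3H}p.
\]
Thus $\Ex_0S\le12H/p^3$, and optional stopping gives $\Pr\{U_S\ge H\}\le1/(pH)$. We conclude that
\[
\Pr\{U_k>0\}\le\Pr\{S>k\}+\Pr\{U_S\ge H\}\le\frac{12H}{p^3k}+\frac1{pH}\le\frac{13}{p^4\sqrt k}.
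\]
\end{IEEEproof}

\begin{remark}\label{ringtau}
On the ring, $\one_{o_i}-\one_{f_i}=2L\one_{o_i}$ and $\one_{f_i}-\one_{f_{i+1}}=L(\one_{f_i}+\one_{o_{i+1}})$. Each difference of unit vectors is therefore $Lu$ for some $u$ with $\|u\|_1\le3n$. Lemma~\ref{shift} gives $\tau\le\lceil9c_0^2n^2\rceil$.
\end{remark}

The second lemma shows that the mean dynamics amplify errors in the delivered mass by at most a polynomial factor, however slowly they converge.

\begin{lemma}\label{gain}
Let $\Lambda=6m^{5/2}/p^2$. If $u_0=0$ and $u_{t+1}=Cu_t-L\eta_t$ for arbitrary vectors $\eta_t$, then for all $K\ge1$,
\[
\sum_{t<K}\|u_t\|_2^2\le\Lambda^2\sum_{t<K}\|\eta_t\|_2^2.
\]
\end{lemma}
\begin{IEEEproof}
Let $\zeta=\exp(\mathrm i\omega)$ with $0<|\omega|\le\pi$. Take $g\in\mathbb C^m$ with $\|g\|_\infty=1$, and put $\varepsilon=\|(\zeta I-C^T)g\|_\infty$. We first show that
\begin{align}
\varepsilon\ge\frac{p\,|\zeta-1|}{5m^2}.\label{resolvent}
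\end{align}

Suppose that $|\omega|\le\pi/(2m)$. We use a quantitative form of the polygon argument of \cite{DD}. Let $s(\varphi)=\max_e\operatorname{Re}(\exp(\mathrm i\varphi)g(e))$. Since $C^T$ is row stochastic, $s(\varphi+\omega)\le s(\varphi)+\varepsilon$. The arguments of the entries of $g$ leave a gap of length at least $2\pi/m$, so $s(\varphi_0)\le\cos(\pi/m)$ for some $\varphi_0$. For some integer $0\le j\le2\pi/|\omega|$, rotation by $\varphi_0+j\omega$ brings an entry of modulus one within angle $|\omega|$ of the positive real axis. Hence
\[
\frac{2\pi\varepsilon}{|\omega|}\ge\cos\frac\pi{2m}-\cos\frac\pi m=2\sin\frac{3\pi}{4m}\sin\frac\pi{4m}\ge\frac3{2m^2}.
\]
This implies \eqref{resolvent}, because $|\omega|\ge|\zeta-1|$.

Suppose now that $|\omega|>\pi/(2m)$, so that $|\zeta-1|\ge1/m$. We have $C_{ee}\ge1/n$ for self-loops and $C_{ee}\ge p$ for other links, so all diagonal entries are at least $\alpha=p/m$. At an entry of $g$ of modulus one, we find
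\[
\varepsilon\ge|\zeta-\alpha|-(1-\alpha)=\frac{\alpha|\zeta-1|^2}{|\zeta-\alpha|+1-\alpha}\ge\frac{p\,|\zeta-1|}{2m^2}.
\]
This completes the proof of \eqref{resolvent}.

By duality, $|\zeta-1|\,\|(\zeta I-C)^{-1}\|_1\le5m^2/p$. Since $L=(I-C)\diag(q_e)^{-1}$,
\[
(\zeta I-C)^{-1}L=\big[I+(1-\zeta)(\zeta I-C)^{-1}\big]\diag(q_e)^{-1}.
\]
This matrix has $1$-norm at most $6m^2/p^2$, and hence $2$-norm at most $\Lambda$. The matrix $C$ is primitive and the columns of $L$ sum to zero, so $C^tL$ decays geometrically. Therefore $\sum_{t\ge0}\zeta^{-t-1}C^tL=(\zeta I-C)^{-1}L$. The lemma follows from Parseval's identity, with $\eta_t$ set to zero for $t\ge K$.
\end{IEEEproof}

We can now bound the contraction over a long window by a polynomial of low degree.

\begin{lemma}\label{certificate}
There is an absolute constant $c_1$ with the following property. For each network satisfying \eqref{assume}, there are a positive integer $T\le13\tau\log n$ and a polynomial $Z$ in $x_0,\dots,x_{T-1}$, of degree at most $(c_1/p)\log(n/p)$, such that
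\[
\delta(\Phi_T)^2\le Z\ \text{ for every drop pattern},\qquad\Ex_0Z\le n^{-3}.
\]
\end{lemma}
\begin{IEEEproof}
Put
\[
N=\lceil48m^2\Lambda^2n^3\rceil,\qquad M=\big\lceil(192c_0m^2N^2n^3)^2\big\rceil,
\]
and let $d$ be the least integer with $72m(13M\log n)^2\theta^d\le1/M$. Since $M$ is bounded by a fixed power of $n/p$, we have $2d+2\le(c_1/p)\log(n/p)$ for an absolute $c_1$. We use Lemma~\ref{majorant} with this $d$ and with horizons at most $13M\log n$, so its additive term is always at most $1/M$.

\emph{Case 1: $\tau\le M$.} Let $T=\tau\lceil12\log n\rceil$ and $W_{ef}=\Phi_T(\one_e-\one_f)/2$. Then $\delta(\Phi_T)^2\le m\sum_{e,f}\|W_{ef}\|_2^2$. Since $\|W_{ef}\|_1\le1$, \eqref{halving} gives $\Ex_0\|W_{ef}\|_2^2\le n^{-12}$. Replacing each squared norm by its majorant from Lemma~\ref{majorant}, we obtain $Z$ with
\[
\Ex_0Z\le m^3(4n^{-12}+1/M)\le n^{-3}.
\]

\emph{Case 2: $\tau>M$.} Let $K=\tau\lceil3\log n\rceil$ and $T=2K+M\le9\tau\log n$. Fix a drop pattern and a zero-sum vector $w_0$ with $\|w_0\|_1=1$. Define
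\[
\tilde w_t=\frac1N\sum_{s=t}^{t+N-1}w_s,\qquad H_t=\frac1N\sum_{s=t}^{t+N-1}\diag(\xi_s)\Phi_{s,t}.
\]
Averaging the relation $w_{s+1}=Cw_s-L(\xi_s\circ w_s)$ gives $\tilde w_{t+1}=C\tilde w_t-LH_tw_t$. Lemma~\ref{gain} applies to $u_t=\tilde w_t-C^t\tilde w_0$, and $\|w_t\|_2\le1$, so
\begin{align}
\sum_{t<2K}\|u_t\|_2^2\le\Lambda^2\sum_{t<2K}\|H_t\|_F^2.\label{track}
\end{align}
Because $C^t=\Ex_0\Phi_t$, Jensen's inequality and \eqref{halving} show that $\delta(C^t)\le n^{-3}$ for $t\ge K$. For such $t$, we thus have $\|\tilde w_t\|_1\le n^{-3}+\sqrt m\,\|u_t\|_2$.

Next we pass from the time average to the state itself. Since $w_s-w_{s+1}=L(x_s\circ w_s)$, we can write $w_t-\tilde w_t=Lg_t$ with $\|g_t\|_1\le N$. For $K\le t<2K$, it follows that
\begin{align*}
\|w_T\|_1\le\|\Phi_{t+M,t}w_t\|_1&\le\|\tilde w_t\|_1+N\max_e\|\Phi_{t+M,t}L\one_e\|_1\\
&\le n^{-3}+\sqrt m\,\|u_t\|_2+N\sqrt m\,\|\Phi_{t+M,t}L\|_F.
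\end{align*}
We square, average over these $t$, and use \eqref{track}. The resulting bound does not involve $w_0$, so
\begin{align}
\delta(\Phi_T)^2\le3n^{-6}+\frac{3m\Lambda^2}K\sum_{t<2K}\|H_t\|_F^2+\frac{3mN^2}K\sum_{t=K}^{2K-1}\|\Phi_{t+M,t}L\|_F^2.\label{local}
\end{align}

Each matrix on the right depends on at most $M$ consecutive steps, all before step $T$. We apply Lemma~\ref{majorant} to its columns, with time shifted by $t$. The $N$ summands of $H_t\one_e$ are orthogonal under $\Ex_0$, so $\Ex_0\|H_t\one_e\|_2^2\le1/(4N)$. Its squared norm therefore has a majorant with mean at most $1/N+1/M\le2/N$. By Lemma~\ref{shift},
\[
\Ex_0\big\|\tfrac12\Phi_{t+M,t}L\one_e\big\|_2^2\le\Ex_0\big\|\tfrac12\Phi_{t+M,t}L\one_e\big\|_1\le\frac{c_0}{2\sqrt M}.
\]
So $\|\Phi_{t+M,t}L\one_e\|_2^2$ has a majorant with mean at most $4(2c_0/\sqrt M+1/M)\le16c_0/\sqrt M$. Substituting these majorants in \eqref{local} defines $Z$, and
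\[
\Ex_0Z\le3n^{-6}+\frac{12m^2\Lambda^2}N+\frac{48c_0m^2N^2}{\sqrt M}\le\Big(\frac38+\frac14+\frac14\Big)n^{-3}.
\]
\end{IEEEproof}

It remains to combine successive windows. They need not be independent, so we use the inequality of arithmetic and geometric means.

\begin{theorem}\label{upper}
There is an absolute constant $c$ such that the following holds on every strongly connected graph with $n\ge2$ nodes. Suppose that the drops satisfy \eqref{assume} and are $r$-wise independent with $r\ge(c/p)\log(n/p)$. Then the inequality
\begin{align}
\|w_k\|_1\le n\,2^{-k/(13\tau)}\|w_0\|_1\quad\text{for all initial values}\label{rate}
\end{align}
holds with probability at least $1-1/n$ for each $k$. Almost surely, it holds for all sufficiently large $k$.
\end{theorem}
\begin{IEEEproof}
Take $c=2c_1$, and take $T$ and $Z$ from Lemma~\ref{certificate}. Let $Z_i$ be the value of $Z$ on the indicators of steps $iT,\dots,(i+1)T-1$. These variables are nonnegative and uniformly bounded. Each product $Z_iZ_j$ has degree at most $r$, so the $Z_i$ are uncorrelated, with common mean $\Ex_0Z\le n^{-3}$.

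For $k<T$, \eqref{rate} follows from $\|w_k\|_1\le\|w_0\|_1$. Otherwise, let $J=\lfloor k/T\rfloor$ and $\overline Z_J=\frac1J\sum_{i<J}Z_i$. Then
\[
\delta(\Phi_k)^2\le\prod_{i<J}Z_i\le\big(\overline Z_J\big)^J.
\]
If $\overline Z_J\le n^{-2}$, we obtain $\delta(\Phi_k)\le n^{-J}\le n^{1-k/T}\le n\,2^{-k/(13\tau)}$, which gives \eqref{rate}. By Markov's inequality, $\Pr\{\overline Z_J>n^{-2}\}\le1/n$. By the strong law of large numbers for bounded uncorrelated variables, $\overline Z_J\to\Ex_0Z<n^{-2}$ almost surely.
\end{IEEEproof}

For comparison, under full independence, \eqref{halving} and Markov's inequality give $\|w_k\|_1\le n\,2^{-\lfloor k/\tau\rfloor}\|w_0\|_1$ with probability at least $1-1/n$. Theorem~\ref{upper} loses only the factor $13$ in the exponent. By \eqref{ratio}, the same decay rate holds for the estimates taken above any fixed threshold.

\section{Concluding Remarks}\label{concl}
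Under \eqref{assume} with fixed $p$, the independence assumption of \cite{DHV} can be weakened to pairwise independence if the error only has to vanish, and to $O(\log n)$-wise independence if it has to decay at a rate of order $1/\tau$. The directed ring shows that the latter order cannot be reduced, even if a polynomial slowdown is accepted and the links are known to be mutually independent.

The lower bound concerns the running-sum algorithm, and does not apply to all averaging protocols. Its drop law is not stationary, although all its marginals of order $r$ are. The constants multiplying $\log n$ in Theorems~\ref{lower} and~\ref{upper} differ, and we do not know whether there is a sharp constant, even on the ring.

\end{document}
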